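\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Scalar Gaussian Secure Source Coding with Side-information at All Three Terminals:\\ A Staircase Law and No Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure source coding with a shared key when the sender, the receiver and the eavesdropper each have their own side-information. The source and the three side-informations are jointly Gaussian scalars, and the distortion is quadratic. We assume that, given the source, the receiver knows more about the sender's side-information than the eavesdropper does, and that the eavesdropper knows something about it. Key extraction followed by a one-time pad then leaks at most the key deficit $\delta$, the rate of the description that the keys fail to cover. This is optimal for all key rates exactly when the eavesdropper is degraded; otherwise the minimum leakage is $O(\delta^{1+\gamma})$ for some $\gamma>0$.

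The main result is an exact asymptotic law, with a converse for all codes. The eavesdropper is described by a strength $r$ and a deviation $s$ from degradedness. For sufficiently low distortion and $\delta=r^\tau$ with $\tau>0$ not an integer, the minimum leakage is $\delta\,(1-(\lceil\tau\rceil+o(1))s^2)$ as first $s\to0$ and then $r\to0$. The infinitely many steps imply that, as a function of $r$, $s$ and the key rate, the minimum leakage has no closed form, even if finite-dimensional optimizations are allowed in the formula.
\newline\newline
\textbf{Keywords---} Secure source coding, side-information, key extraction, Gaussian sources, o-minimality.
\end{abstract}

\section{Introduction}
In this paper, a sender observes a memoryless source $X^n$ and side-information (SI) $W^n$, and publishes a rate-limited message. A receiver with SI $Y^n$ must estimate the source, and an eavesdropper with SI $Z^n$ should learn as little about it as possible. The sender and the receiver also share a key. Ghourchian, Stavrou, Oechtering and Skoglund \cite{GSOS} found the rate-distortion-equivocation region for finite alphabets when $W^n$ is absent. They presented it as a step towards the problem with three different SIs, for which they expected key extraction to play a role.

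We consider the smallest Gaussian instance of that problem, in which $X,W,Y,Z$ are jointly Gaussian scalars. Its two ingredients, Wyner--Ziv coding and rate-limited key extraction, both have elementary formulas attained by Gaussian test channels. We prove that the combined problem has no such formula, and we identify the codes responsible for this.

\subsection{Literature Review}
Shannon \cite{Shannon} and Yamamoto \cite{Yamamoto} studied source coding protected by a key. Secrecy obtained from a difference in SI was studied in \cite{PR,GEP} for lossless coding and in \cite{VP} for lossy coding. The two-layer scheme of \cite{VP} is also the basis of \cite{GSOS}. Chia and Kittichokechai \cite{CK} treated $W=Y$ and extracted a key from the common SI to protect the second layer. Their bounds meet under Markov and distortion assumptions. Vector Gaussian sources without sender SI appear in \cite{EU}, and a remote-source model with a key and a Markov structure appears in \cite{GSBP}. Watanabe and Oohama \cite{WO} found the key rate of scalar Gaussian sources under rate-limited communication.

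Gaussian auxiliaries are known to be suboptimal in some Gaussian problems. Abbe and Zheng \cite{AZ} introduced Hermite perturbations to show this; see also \cite{Liu,HK}, and \cite{SCP} for secrecy measured by distortion. Our codes are perturbations of this kind. Such arguments refute a given candidate formula. To exclude every formula, we also need a matching converse.

Impossibility results are known for channels with memory \cite{Agarwal} and for network coding \cite{Li}. Wydaeghe \cite{Wydaeghe} constructed Gaussian networks with noncomputable capacity, using many relays or many users. Khan \cite{Khan} showed that one-bit MIMO capacity is almost never analytic in the power, although it is the value of a finite-dimensional optimization. Our model has a single link and four scalar Gaussian variables, and our result excludes finite-dimensional optimizations as well.

\subsection{Contribution}
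All results assume $I(W;Y|X)>I(W;Z|X)>0$. The main contribution is Theorem~\ref{thm:stair}. For a weak, nearly degraded eavesdropper and sufficiently low distortion, it gives the exact first-order gain of optimal codes over key extraction followed by a one-time pad. This gain is a staircase in the exponent of the key deficit, and the $k$-th step is attained by a construction of degree $k$. Theorem~\ref{thm:noform} deduces that there is no closed form. Theorem~\ref{thm:power} concerns each fixed source with a non-degraded eavesdropper, and shows that the leakage vanishes superlinearly in the key deficit. On an open set of covariance matrices, Gaussian auxiliaries therefore leak more than the optimum by an unbounded factor.

The converse rests on Lemma~\ref{lem:series}, which shows that a certain estimation curve is close to a power series with nonnegative coefficients, uniformly in the block length. Its proof combines the pinning technique \cite{Montanari,RT}, in its Gaussian form \cite{EAM}, with the Hoeffding--Efron--Stein decomposition \cite{ES}. The coding bounds in Lemma~\ref{lem:code} adapt known arguments from \cite{GSOS,VP,CK,WO}.

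\subsection{Organization}
Section~\ref{sec:problem} defines the problem and reduces it to a normal form. Section~\ref{sec:main} states the main results. Section~\ref{sec:special} treats degraded eavesdroppers and Gaussian auxiliaries, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notation}
\begin{itemize}
\item[-] Logarithms are natural, $x^+=\max\{x,0\}$, and $[m]=\{1,\dots,m\}$.
\item[-] For random vectors in $\R^d$, $\langle\xi,\xi'\rangle=\E[\xi\cdot\xi']/d$ and $\|\xi\|^2=\langle\xi,\xi\rangle$.
\item[-] A random variable (RV) is \emph{generated from} $\xi$ if it is a function of $\xi$ and of randomness independent of everything else.
\item[-] EPI stands for the conditional entropy power inequality \cite{EGK}.
\end{itemize}

\section{Problem Statement}\label{sec:problem}
Let $(X_i,W_i,Y_i,Z_i)$ be i.i.d.\ copies of a zero-mean Gaussian vector $(X,W,Y,Z)\in\R^4$ with nonsingular covariance.

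\begin{definition}[Code]
A code of length $n$ consists of a key $K$, uniform on a finite set $\mathcal K$ and independent of the sources, a stochastic encoder $(X^n,W^n,K)\mapsto M\in\mathcal M$, and a decoder $(M,K,Y^n)\mapsto\hat X^n$. Its rate, key rate, distortion and leakage are
\[
\tfrac1n\log|\mathcal M|,\qquad \tfrac1n\log|\mathcal K|,\qquad \|X^n-\hat X^n\|^2,\qquad \tfrac1n I(X^n;M|Z^n).
\]
\end{definition}

\begin{definition}[Minimum leakage]
A tuple $(R,R_0,D,L)$ is achievable if, for every $\epsilon>0$, some code has these four quantities at most $R+\epsilon$, $R_0+\epsilon$, $D+\epsilon$ and $L+\epsilon$. The least such $L$ is denoted by $L^*=L^*(R,R_0,D)$.
\end{definition}

The largest equivocation rate is $h(X|Z)-L^*$, so $L^*$ describes the rate-distortion-equivocation region. We assume throughout that
\begin{equation}\label{eq:assume}
I(W;Y|X)>I(W;Z|X)>0 .
\end{equation}
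The first inequality says that a key hidden from $(X^n,Z^n)$ can be extracted from $W^n$.

Only the laws of $(X,W,Y)$ and $(X,W,Z)$ matter. Scale $X$ and $Y$ to unit variance and let $b=\E[XY]$. Each of $Y,Z$ is a linear function of $(X,W)$ plus independent noise. By \eqref{eq:assume}, we can scale $Z$ to have the same coefficient of $W$ as $Y$, and it then has the larger noise variance. After one more scaling, we may therefore assume the normal form
\begin{equation}\label{eq:normal}
Z=Y^{(r)}+sX,\qquad Y^{(r)}=\sqrt r\,Y+\sqrt{1-r}\,N,\qquad 0<r<1,\quad s\in\R,
\end{equation}
where $N$ is standard Gaussian and independent of $(X,W,Y)$. Conversely, \eqref{eq:normal} satisfies \eqref{eq:assume} whenever $I(W;Y|X)>0$. The eavesdropper's SI is a degraded version of $Y$ exactly when $s=0$. We write $T=(X,Z)$; this pair is equivalent to $(X,Y^{(r)})$ for every $s$.

We always take $0<D<1-b^2$ and $R>R_X$, and we put
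\begin{align*}
R_X&=\tfrac12\log\frac{1-b^2}{D},\\
C&=I(W;Y|X)-I(W;Z|X)=I(W;Y|T),\\
R_K&=\tfrac12\log\!\big(e^{2C}-(e^{2C}-1)e^{-2(R-R_X)}\big).
\end{align*}
Here $R_X$ is the Wyner--Ziv rate, and $R_K$ is the key rate of \cite{WO} at the remaining rate $R-R_X$. The \emph{key deficit} is
\[
\delta=R_X-R_K-R_0 .
\]
Note that $R_K\le I(W;Y|X)$ and that $R_K$ does not depend on $s$.

\begin{definition}[Closed form]\label{def:closed}
A real function of finitely many real variables has a closed form if its graph is first-order definable, with real constants, in the structure $\R_{\mathrm{an},\exp}$. This is the ordered field of real numbers together with $\exp$ and the restrictions of real-analytic functions to compact cubes.
\end{definition}

This class contains every finite expression built from arithmetic, roots, exponentials, logarithms, case distinctions, and infima, suprema or limits over finitely many real variables. In particular, it contains every optimization of log-determinants over covariance matrices of bounded size, with or without time-sharing among boundedly many choices. The structure $\R_{\mathrm{an},\exp}$ is \emph{o-minimal}: each of its definable subsets of $\R$ is a finite union of points and intervals \cite{Wilkie,vdDM}.

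\section{Main Results}\label{sec:main}
The first theorem identifies how far optimal codes can go below the leakage $\delta$.

\begin{theorem}[Staircase law]\label{thm:stair}
Fix a nonsingular Gaussian triple $(X,W,Y)$ and $R,D$ such that $R>R_X>I(W;Y|X)>0$. Let $\tau>0$ be a non-integer. For the eavesdropper \eqref{eq:normal} with small $r$, choose the key rate $R_0\geq 0$ so that $\delta=r^\tau$. Then
\begin{equation}\label{eq:stair}
\lim_{r\to0}\ \liminf_{s\to0}\ \frac{\delta-L^*}{s^2\delta}
=\lim_{r\to0}\ \limsup_{s\to0}\ \frac{\delta-L^*}{s^2\delta}
=\lceil\tau\rceil .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stair}.
\end{proof}

The steps arise as follows. The keys leave a layer $U$ of the message unprotected. If $U$ is independent of $Y^n$, it must carry $\delta$ nats per letter about $T^n$. Whatever it says about $Z^n$ alone is not leakage. Let $U$ be correlated with a product of one factor that resembles $X$ and $k-1$ factors that resemble $Y$, summed over the $k$ positions of the first factor. Seen through $T$, the $k$ terms are nearly orthogonal and their powers add. Seen through $Z$, they coincide and their amplitudes add. Hence a fraction of about $ks^2$ of the layer leaks nothing. Such a layer can carry only about $r^{k-1}$ nats, so the largest usable degree is $k=\lceil\tau\rceil$. The converse shows that no code of any length interpolates between these degrees.

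\begin{theorem}[No closed form]\label{thm:noform}
Fix $(X,W,Y)$, $R$ and $D$ as in Theorem~\ref{thm:stair}. The function $(r,s,R_0)\mapsto L^*$ has no closed form. Moreover, no function $\tilde L(r,s,R_0)$ with a closed form satisfies $\tilde L-L^*=o(s^2)$ as $s\to0$ for every fixed $(r,R_0)$.
\end{theorem}

\begin{proof}
It suffices to prove the second statement. The key rate in Theorem~\ref{thm:stair} does not depend on $s$, so such an $\tilde L$ also satisfies \eqref{eq:stair}. This key rate, $R_X-R_K-r^\tau$, is a definable function of $(r,\tau)$, and limits are first-order notions. Hence the set
\[
\Big\{\tau>0:\ \lim_{r\to0}\limsup_{s\to0}\frac{r^\tau-\tilde L(r,s,R_X-R_K-r^\tau)}{s^2r^\tau}=\tau+\frac12\Big\}
\]
is definable. Its non-integer elements are exactly $\frac12,\frac32,\frac52,\dots$. It is thus infinite and contains no interval, which contradicts o-minimality.
\end{proof}

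The same proof applies to every o-minimal structure that contains $\exp$. The next theorem involves no limit in the source parameters.

\begin{theorem}[Fixed source]\label{thm:power}
Fix a source \eqref{eq:normal} satisfying \eqref{eq:assume} with $s\ne0$, and fix $R,D$ with $R>R_X>R_K$. There are constants $c,\gamma>0$ such that $L^*\le c\,\delta^{1+\gamma}$ for every $R_0\ge0$ with $\delta>0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

The proofs use two lemmas. For an RV $U$ generated from $(X^n,W^n)$, write
\[
I_Y=\tfrac1nI(U;Y^n),\qquad I_Z=\tfrac1nI(U;Z^n),\qquad I_T=\tfrac1nI(U;T^n).
\]

\begin{lemma}\label{lem:code}
(a) For every $\epsilon>0$, there are $n$ and a finite-valued $U$ generated from $(X^n,W^n)$ such that $I_T-I_Y\ge\delta-\epsilon$ and $I_T-I_Z\le L^*+\epsilon$.

(b) There is a vector $V\in\R^2$, equal to an invertible linear image of $(X,W)$ plus independent Gaussian noise and not depending on $(r,s,R_0)$, with the following property. For every $k$ and every finite-valued $U$ generated from $V^k$,
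\begin{equation}\label{eq:inner}
L^*\le\max\{I_T-I_Z,\ \delta+I_Y-I_Z\}.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\begin{lemma}\label{lem:series}
For every $\eta\in(0,1)$, there is $t_0>0$ such that the following holds for all $n$. Let $S,Y$ be independent standard Gaussian vectors in $\R^n$, and let $U$ be a finite-valued RV, jointly distributed with them, with $I(U;Y)\le nt_0$. With fresh standard Gaussian noises $N,N'$, put
\[
Y^{(\rho)}=\sqrt\rho\,Y+\sqrt{1-\rho}\,N,\qquad S^{(t)}=\sqrt t\,S+N',\qquad
\psi(\rho,t)=\big\|\E[S\mid U,Y^{(\rho)},S^{(t)}]\big\|^2 .
\]
Then there are $t\in[t_0,\eta]$ and numbers $a_k\ge0$ with $\sum_{k\geq 0}a_k\le2$ such that
\[
\Big|\psi(\rho,t)-\sum_{k\ge0}a_k\rho^k\Big|\le\eta\qquad\text{for all }\rho\in[0,\tfrac12].
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:series}.
\end{proof}

\section{Special Cases}\label{sec:special}
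This section compares the optimum with the two natural candidates.

\begin{corollary}[Key extraction and one-time pad]\label{cor:degraded}
We always have $L^*\le\delta^+$. If $R_X>R_K$, equality holds for all $R_0\ge0$ if and only if $s=0$.
\end{corollary}

\begin{proof}
The bound is \eqref{eq:inner} with constant $U$. If $s=0$, then $I_Z\le I_Y$ for every $U$, so Lemma~\ref{lem:code}(a) gives $L^*\ge\delta$. If $s\neq0$, Theorem~\ref{thm:power} gives $L^*<\delta$ for small $\delta>0$.
\end{proof}

Next, let $L_G$ be the infimum of the right-hand side of \eqref{eq:inner} over all $n$ and all vectors $U$ that are generated from, and jointly Gaussian with, $(X^n,W^n)$. Time-sharing between such $U$ is allowed. Thus $L_G$ is a lower bound on what \eqref{eq:inner} can give with a Gaussian first layer, on blocks of any length.

\begin{remark}[Gaussian auxiliaries]\label{rem:gauss}
(a) If
\begin{equation}\label{eq:costa}
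(1+sb\sqrt r)^2>r\,(1+s^2+2sb\sqrt r),
\end{equation}
then $L_G\ge\lambda\delta$, where $\lambda>0$ depends only on the source. Hence, under \eqref{eq:costa} and the assumptions of Theorem~\ref{thm:power}, $L^*/L_G\to0$ as $\delta\downarrow0$.

(b) For fixed $r$ and $\delta>0$, we have $\limsup_{s\to0}(\delta-L_G)/(s^2\delta)\le1/(1-r)$. So Gaussian auxiliaries do not get past the first step of \eqref{eq:stair}.
\end{remark}

\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

Condition \eqref{eq:costa} is open, and for $b=0$ it reads $r(1+s^2)<1$.

\section{Conclusions}\label{sec:concl}
For scalar Gaussian sources satisfying \eqref{eq:assume}, key extraction followed by a one-time pad solves the problem with three SIs when the eavesdropper is degraded. Arbitrarily close to that case, the minimum leakage follows a staircase with infinitely many steps, and consequently it has no closed form.

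We have not determined $L^*$ for a fixed source with $s\ne0$, nor its least key rate for zero leakage. Theorem~\ref{thm:noform} concerns the joint dependence on $(r,s,R_0)$. It does not exclude numerical approximation, or a variational expression over auxiliary RVs with unrestricted laws.

\appendix
\section{Proof of Theorem \ref{thm:stair}}\label{app:stair}

\subsection{Achievability}\label{app:ach}
\noindent\textbf{Step 1}: Linear functionals and binary layers.

Let $V$ be as in Lemma~\ref{lem:code}(b). Since $I(W;Y|X)>0$, the RVs $X$ and $\E[Y|X,W]$ are linearly independent. Hence, as $A$ ranges over the linear functionals of $V$, the pair $(x,y)=(\Cov(A,X),\Cov(A,Y))$ takes every value in $\R^2$. Moreover,
\begin{equation}\label{eq:cov}
\Cov(A,Y^{(r)})=\sqrt r\,y,\qquad \Cov(A,Z)=\sqrt r\,y+sx .
\end{equation}

Let $f(V^k)$ be bounded with mean zero, and let $0\le\zeta\le1/\sup|f|$. Generate $U\in\{\pm1\}$ from $V^k$ with $\E[U|V^k]=\zeta f$. For $O\in\{Y,Z,T\}$,
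\begin{equation}\label{eq:phi}
kI_O=\E\,\phi\big(\zeta\,\E[f|O^k]\big),\qquad \frac{u^2}2\le\phi(u)\le\frac{u^2}2(1+u^2),
\end{equation}
where $\phi(u)=\sum_{i\ge1}u^{2i}/(2i(2i-1))$ is the divergence of a sign with mean $u$ from a uniform sign. In particular, $I_O$ is continuous in $\zeta$.

\medskip\noindent\textbf{Step 2}: A layer of degree $k=\lceil\tau\rceil$.

Choose unit-variance linear functionals $A,B$ of $V$ with
\[
\Cov(A,X)=x>0,\quad \Cov(A,Y)=0,\qquad \Cov(B,X)=0,\quad \Cov(B,Y)=y>0 .
\]
They do not depend on $(r,s)$. Fix $\epsilon\in(0,1)$. By clipping and rescaling the identity, choose a bounded odd function $g$ with $\E[g(A)^2]=1$ whose first Hermite coefficient $g_1=\E[Ag(A)]$ satisfies $g_1^2\ge1-\epsilon$. Put
\[
f=\sum_{i=1}^k g(A_i)\prod_{l\ne i}g(B_l).
\]
Since $A$ is independent of $Y$, we have $\E[f|Y^k]=0$, and so $I_Y=0$.

Let $P=\E[g(A)|T]$ and $P'=\E[g(B)|T]$. The regressions $\E[A|T]$ and $\E[B|T]$ are multiples of $X-b\sqrt rY^{(r)}$ and $Y^{(r)}-b\sqrt rX$. Their variances are $x^2/(1-b^2r)$ and $ry^2/(1-b^2r)$, and their correlation coefficient is $-b\sqrt r$. Conditional expectation between standard Gaussians of correlation $\nu$ multiplies the $i$-th Hermite coefficient by $\nu^i$. Therefore
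\[
(1-\epsilon)x^2\le\|P\|^2\le\frac{x^2}{1-r},\qquad
(1-\epsilon)ry^2\le\|P'\|^2\le\frac{ry^2}{1-r},\qquad
\langle P,P'\rangle^2\le r\|P\|^2\|P'\|^2 .
\]
By independence of the letters,
\[
\|\E[f|T^k]\|^2=k\|P\|^2\|P'\|^{2k-2}+k(k-1)\langle P,P'\rangle^2\|P'\|^{2k-4}.
\]
With $\Theta=kx^2(ry^2)^{k-1}$, this gives
\begin{equation}\label{eq:fT}
(1-\epsilon)^k\,\Theta\le\|\E[f|T^k]\|^2\le\frac{1+kr}{(1-r)^k}\,\Theta .
\end{equation}
By \eqref{eq:cov}, $\E[f\prod_iZ_i]=k\,g_1^k\,sx\,(\sqrt r\,y)^{k-1}$. Projecting onto $\prod_iZ_i$ gives
\begin{equation}\label{eq:fZ}
\|\E[f|Z^k]\|^2\ge\frac{ks^2(1-\epsilon)^k\,\Theta}{(\Var Z)^k}.
\end{equation}

\medskip\noindent\textbf{Step 3}: Matching the key deficit.

Since $\tau>k-1$, we have $\delta/\Theta\to0$ as $r\to0$. By \eqref{eq:phi} and \eqref{eq:fT}, for small $r$ there is $\zeta=\zeta(r)$ with $I_T=\delta$, and $\zeta(r)\to0$. This choice does not depend on $s$. Now \eqref{eq:inner} gives $\delta-L^*\ge I_Z$. As $\Var Z\to1$ for $s\to0$, \eqref{eq:phi}--\eqref{eq:fZ} yield
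\[
\liminf_{s\to0}\frac{\delta-L^*}{s^2\delta}\ge\liminf_{s\to0}\frac{I_Z}{s^2I_T}
\ge\frac{k(1-\epsilon)^k(1-r)^k}{(1+kr)(1+\zeta^2\sup f^2)} .
\]
Letting $r\to0$ and then $\epsilon\to0$ gives the lower bound $\lceil\tau\rceil$.

\subsection{Converse}
Let $j=\lfloor\tau\rfloor$ and fix $\mu>j+1$. We prove that there is a constant $\Gamma=\Gamma(j,\mu)$ with the following property. For every small $r$, there is $s_0>0$ such that
\begin{equation}\label{eq:key}
I_Z\le\tfrac12I_Y+s^2\big(\mu I_T+\Gamma r^{j+1}\big)
\end{equation}
for all $0<|s|\le s_0$, all $n$, and all finite-valued $U$ generated from $(X^n,W^n)$.

This suffices. Indeed, if $\mu s^2\le\frac12$, then \eqref{eq:key} gives
\[
I_T-I_Z\ge(1-\mu s^2)(I_T-I_Y)-\Gamma s^2r^{j+1}.
\]
By Lemma~\ref{lem:code}(a), $(\delta-L^*)/(s^2\delta)\le\mu+\Gamma r^{j+1-\tau}$. Letting $s\to0$, then $r\to0$, and then $\mu\downarrow j+1=\lceil\tau\rceil$ proves the upper bound.

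We now prove \eqref{eq:key}, dropping the superscript $n$. Write $X=bY+\sigma S$, where $\sigma^2=1-b^2$ and $S$ is standard Gaussian and independent of $Y$. Let $Y^{(\rho)}$, $S^{(t)}$ and $\psi$ be as in Lemma~\ref{lem:series}. The I-MMSE relation \cite{GSV} states that the derivative of $I(S;S^{(t)}|O)$ in $t$ is $\frac n2\|S-\E[S|O,S^{(t)}]\|^2$, whenever the noise of $S^{(t)}$ is independent of $(S,O)$. This derivative is nonincreasing, so
\begin{equation}\label{eq:immse}
\frac{nt}2\Big(1-\|\E[S|O,S^{(t)}]\|^2\Big)\le I(S;S^{(t)}|O)\le\frac{nt}2\Big(1-\|\E[S|O]\|^2\Big).
\end{equation}
In particular, $I(S;S^{(t)})\le nt/2$. Two observations of $S$ with independent noises are equivalent to one whose parameter $t$ is the sum of theirs.

\medskip\noindent\textbf{Step 1}: Choice of parameters.

Choose $q>1$ and an integer $p$ such that
\begin{equation}\label{eq:qp}
\frac{q^{2j+2}}{(q-1)\Sigma}\le\mu,\qquad\text{where }\Sigma=\sum_{i=1}^pq^{-i(j+1)} .
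\end{equation}
This is possible: as $p\to\infty$ the left-hand side tends to $q^{2j+2}(q^{j+1}-1)/(q-1)$, which tends to $j+1$ as $q\downarrow1$. Below, the constants in $O(\cdot)$ depend only on $j,\mu,q,p$. Put $\rho_i=rq^{i+1}$, and let $r$ be so small that $\rho_{p+1}\le\frac14$. Let $t_0$ be given by Lemma~\ref{lem:series} for $\eta=r^{2j+2}$. Every smallness condition on $s$ below depends only on these parameters and on $b$, and not on $n$ or $U$.

\medskip\noindent\textbf{Step 2}: A chain of observations from $Z$ to a degraded version of $Y$.

Let $\Omega(\rho,c)$ be $Y+cS$ plus fresh white Gaussian noise of variance $1/\rho-1$. Thus $\Omega(\rho,0)$ is equivalent to $Y^{(\rho)}$. For $\rho<\rho'$,
\begin{equation}\label{eq:degrade}
\Omega(\rho,c)\text{ is a degraded version of }\big(\Omega(\rho',c'),S^{(t)}\big),\qquad t=\frac{(c-c')^2}{1/\rho-1/\rho'} .
\end{equation}
To see this, add $(c-c')S^{(t)}/\sqrt t$ to $\Omega(\rho',c')$; if $c=c'$, just add noise.

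We have $Z/(\sqrt r+sb)=Y+c_0S+\text{noise}$, with $c_0=s\sigma/(\sqrt r+sb)$. The noise variance tends to $1/r-1>1/\rho_0-1$ as $s\to0$. So, for small $s$, $Z$ is a degraded version of $\Omega(\rho_0,c_0)$, and $c_0^2\le q\sigma^2s^2/r$. For $i\in[p]$, define
\[
w_i=\frac{q^{-i(j+1)}}{\Sigma},\qquad c_i=c_{i-1}-c_0w_i,\qquad
v_i=\frac{c_0^2w_i^2\rho_i}{q-1}\le\frac{\sigma^2s^2q^{i+2}w_i^2}{q-1},
\]
and let $\Omega_i=\Omega(\rho_i,c_i)$. Note that $c_p=0$. By \eqref{eq:degrade} and \eqref{eq:immse},
\begin{align*}
I(U;\Omega_{i-1})-I(U;\Omega_i)&\le I(U,\Omega_i;S^{(v_i)})\\
&=I(S;S^{(v_i)})-I(S;S^{(v_i)}|U,\Omega_i)\le\frac{nv_i}2\,e_i,
\end{align*}
where $e_i=\|\E[S|U,\Omega_i,S^{(v_i)}]\|^2\le1$. At the end of the chain, the EPI and convexity give
\[
e^{-2I(U;Y^{(\rho)})/n}\ge\rho e^{-2I_Y}+1-\rho\ge e^{-2\rho I_Y},
\]
so $I(U;\Omega_p)\le n\rho_pI_Y$. Summing over $i$,
\begin{equation}\label{eq:chain}
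I_Z\le\tfrac14I_Y+\tfrac12\sum_{i=1}^pv_ie_i .
\end{equation}
For small $s$, we have $\sum_iv_i\le t_0/2$. If $I_Y>t_0$, then \eqref{eq:chain} gives $I_Z\le I_Y/2$, and \eqref{eq:key} holds. So assume $I_Y\le t_0$, and let $t$ and $(a_k)$ be given by Lemma~\ref{lem:series}.

\medskip\noindent\textbf{Step 3}: Using the power series.

By \eqref{eq:degrade}, the pair $(\Omega_i,S^{(v_i)})$ is a degraded version of $(Y^{(\rho_{i+1})},S^{(v_i')})$, where
\[
v_i'=v_i+c_i^2\rho_{i+1}/(q-1)=O(s^2).
\]
For small $s$, we have $v_i'\le t_0\le t$, and hence $e_i\le\psi(\rho_{i+1},t)$. For $r\le\rho\le\frac12$, splitting the series after degree $j$ gives
\[
\sum_ka_k\rho^k\le(\rho/r)^j\sum_ka_kr^k+2\rho^{j+1}.
\]
This is where the nonnegative coefficients and the integer exponents are used. It follows that $e_i\le q^{(i+2)j}\psi(r,t)+O(r^{j+1})$. Since $\sum_iq^{(i+2)(j+1)}w_i^2=q^{2j+2}/\Sigma$, \eqref{eq:qp} and \eqref{eq:chain} give
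\begin{equation}\label{eq:almost}
I_Z\le\tfrac14I_Y+\mu s^2\,\frac{\sigma^2\psi(r,t)}2+O(s^2r^{j+1}).
\end{equation}

\medskip\noindent\textbf{Step 4}: Bounding $\psi(r,t)$ by $I_T$.

Let $J=(U,S^{(t)})$. For $\xi\in\{X,Y,S\}$, put $d_\xi=\E[\xi|Y^{(r)},J]-\E[\xi|Y^{(r)}]$. Given $Y^{(r)}$, each $\xi$ is Gaussian with independent coordinates of a common variance at most $1$. The Gaussian maximum-entropy bound therefore gives $\|d_\xi\|^2\le\frac2nI(\xi;J|Y^{(r)})$. Adding $S^{(t)}$ to $U$ increases these informations by at most $I(S;S^{(t)})\le nt/2$. Hence
\[
\|d_X\|^2\le2I_T+t,\qquad\|d_Y\|^2\le2I_Y+t\le3t .
\]
Also $\sigma d_S=d_X-b\,d_Y$, $\|d_S\|^2=\psi(r,t)$, and $\|d_X\|\le1$. Thus
\[
\sigma^2\psi(r,t)\le\big(\|d_X\|+\sqrt{3t}\big)^2\le2I_T+8\sqrt t\le2I_T+8r^{j+1}.
\]
Substituting into \eqref{eq:almost} proves \eqref{eq:key}. \qed

\section{Proof of Theorem \ref{thm:power}}\label{app:power}
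We use Step 1 of Appendix~\ref{app:ach}. The regression of a linear functional of $V$ on $T$ is determined by its covariances with $X$ and $Y^{(r)}$, and these are arbitrary. So there is a functional $A$ with $\E[A|T]=Z/\|Z\|$. Take also a functional $A'$ with $\Cov(A',X)=1$ and $\Cov(A',Y)=0$, so that $\Cov(A',Z)=s$. For $B=A-\kappa A'$,
\[
\E[B|Y]=\E[A|Y],\qquad\|\E[B|T]\|^2=1-\frac{2\kappa s}{\|Z\|}+\kappa^2\|\E[A'|T]\|^2 .
\]
Since $s\ne0$, we can fix $\kappa$ so that $\theta:=\|\E[B|T]\|\in(0,1)$.

Let $f_0=\prod_{i=1}^kA_i-\prod_{i=1}^kB_i$ and $\Pi=\prod_{i=1}^k(Z_i/\|Z\|)$. Then
\[
\E[f_0|Y^k]=0,\qquad \|\Pi\|=1,\qquad \|\E[f_0|T^k]-\Pi\|=\theta^k .
\]
There is $\Lambda>1$ with $(\E f_0^4)^{1/2}\le\Lambda^k$ for all $k$. Put $m_k=(\Lambda/\theta)^k$, and let $f$ equal $f_0$ where $|f_0|\le m_k$ and zero elsewhere. Then $\|f-f_0\|\le\Lambda^k/m_k=\theta^k$. Also $\E f=0$, because negating the first letter of $V^k$ negates $f$. Hence
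\[
\|\E[f|Y^k]\|\le\theta^k,\qquad\|\E[f|T^k]-\E[f|Z^k]\|\le\|\E[f|T^k]-\Pi\|\le2\theta^k,
\]
where we used that $\Pi$ is a function of $Z^k$.

Generate $U$ as before, with $0\le\zeta\le1/(2m_k)$. By \eqref{eq:phi}, for all large $k$,
\[
k(I_T-I_Y)\ge\frac{\zeta^2}2(1-2\theta^k)^2-\zeta^2\theta^{2k}\ge\frac{\zeta^2}4 .
\]
The divergence between signs with means $u$ and $u'$ is at most their $\chi^2$-divergence $(u-u')^2/(1-u'^2)$. All conditional means of $U$ lie in $[-\frac12,\frac12]$, so
\[
k(I_T-I_Z)=I(U;T^k|Z^k)\le\tfrac43\zeta^2(2\theta^k)^2\le22\,\theta^{2k}\,k(I_T-I_Y).
\]
If $\delta\le1/(16km_k^2)$, then by continuity some allowed $\zeta$ has $I_T-I_Y=\delta$. For this $\zeta$, \eqref{eq:inner} gives $L^*\le22\,\theta^{2k}\delta$.

Finally, $16km_k^2\le e^{c'k}$ for some constant $c'$. Taking $k=\lfloor\log(1/\delta)/c'\rfloor$ proves the claim for small $\delta$, with $\gamma=2\log(1/\theta)/c'$. For the remaining $\delta$, use $L^*\le\delta$ and increase $c$. \qed

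\section{Proof of Remark \ref{rem:gauss}}\label{app:gauss}
Let $\xi\in\R^2$ be a whitened version of $(X,W)$. For $O\in\{Y,Z,T\}$, let $J_O$ be the covariance matrix of $\E[\xi|O]$. For Gaussian $U$, let $\Phi$ be the covariance matrix of $\E[\xi^n|U]$. The canonical correlation formula gives
\[
nI_O=-\tfrac12\log\det\!\big(\mathrm{Id}-\Phi^{1/2}(\mathrm{Id}_n\otimes J_O)\Phi^{1/2}\big),
\]
which is convex and nondecreasing in $J_O$. Suppose that $\lambda\in(0,1)$ satisfies
\begin{equation}\label{eq:psd}
\lambda J_Y+(1-\lambda)J_T\succeq J_Z .
\end{equation}
Then $I_Z\le\lambda I_Y+(1-\lambda)I_T$, and this inequality survives time-sharing. Averaging the two terms of \eqref{eq:inner} with weights $1-\lambda$ and $\lambda$ gives $L_G\ge\lambda\delta$.

View $J_O$ as the quadratic form $A\mapsto\|\E[A|O]\|^2$ on linear functionals $A$ of $(X,W)$, and use the coordinates $(x,y)$ of \eqref{eq:cov}. Then
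\[
J_Y=y^2,\qquad J_T\ge x^2,\qquad J_Z=(\sqrt r\,y+sx)^2/\Var Z .
\]

(a) The form $J_T-J_Z$ is nonnegative. Its kernel is spanned by the functional with $\E[A|T]=Z$, for which $J_T=\Var Z$ and $y=(1+sb\sqrt r)/\sqrt r$. So \eqref{eq:costa} says that $J_Y-J_T$ is positive on this kernel. Hence $J_T-J_Z+\lambda(J_Y-J_T)$ is positive definite for small $\lambda>0$, which is \eqref{eq:psd}.

(b) Let $\mu>1/(1-r)$ and $\lambda=1-\mu s^2$. By Cauchy--Schwarz,
\[
(\sqrt r\,y+sx)^2\le(r/\lambda+1/\mu)(\lambda y^2+\mu s^2x^2).
\]
For small $s$, we have $r/\lambda+1/\mu\le\Var Z$, so \eqref{eq:psd} holds. Thus $L_G\ge(1-\mu s^2)\delta$. \qed

\section{Proof of Lemma \ref{lem:code}}\label{app:code}
\emph{Proof of (a)}: Take a code, put $V=(M,K)$, and drop the superscript $n$. Define
\[
R_1=\tfrac1nI(V;X|Y),\qquad R_2=\tfrac1nI(V;W|X,Y),\qquad R_3=\tfrac1nI(V;Y|T).
\]
Then $n(R_1+R_2)=I(M;X,W|Y,K)\le\log|\mathcal M|$. If the distortion is $D'$, the maximum-entropy bound gives $R_1\ge\frac12\log((1-b^2)/D')$. By \eqref{eq:normal},
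\begin{equation}\label{eq:TY}
I(V;T)-I(V;Y)=n(R_1-R_3),\qquad I(V;W|T)=n(R_2+R_3).
\end{equation}
Given $T$, the vector $Y$ is an affine function of $W$ plus the noise $Y-\E[Y|W,T]$. This noise is independent of $(W,T,V)$, and it accounts for the fraction $e^{-2C}$ of the conditional variance of $Y$ given $T$. As in \cite{WO}, the EPI conditioned on $(T,V)$ gives
\[
e^{-2R_3}\ge(1-e^{-2C})e^{-2(R_2+R_3)}+e^{-2C},
\]
that is,
\begin{equation}\label{eq:WO}
e^{2R_3}\le e^{2C}-(e^{2C}-1)e^{-2R_2}.
\end{equation}
Along codes that achieve $(R,R_0,D,L^*)$, we therefore have $R_1-R_3\ge R_X-R_K-o(1)$. Now take $U=M$. We have $I(M;T)\ge I(V;T)-\log|\mathcal K|$ and $I(M;Y)\le I(V;Y)$, so $I_T-I_Y\ge\delta-o(1)$. The leakage of the code is exactly $I_T-I_Z$.

\medskip
\emph{Proof of (b)}: Write $\E[W|X,Y]=cX+c'Y$, and let
\[
V=(X+N_1,\ W-cX+N_2)
\]
with independent Gaussian noises. The second coordinate minus $c'Y$ is independent of $(X,Y,N_1)$. So the two noise variances can be chosen such that $\Var(X|V,Y)=D$ and $I(V;W|X,Y)=R-R_X$. Then $I(V;X,W|Y)=R$. The derivation of \eqref{eq:TY} and \eqref{eq:WO} applies to this $V$, with equality in the EPI. Hence
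\begin{equation}\label{eq:VTY}
I(V;T)-I(V;Y)=R_X-R_K=\delta+R_0 .
\end{equation}

We treat $k$ letters as one and write the proof for $k=1$. Let $\bar V=(U,[V])$, where $[V]$ is a finite quantization of $V$. Choose it so fine that $I(\bar V;Y)\ge I(V;Y)-\epsilon$, and that replacing $V$ by $[V]$ in $\E[X|V,Y]$ gives distortion at most $D+\epsilon$. This estimate is a linear function of $Y$ plus a bounded term. Decoding errors of vanishing probability thus have a vanishing effect on the distortion.

\medskip\noindent\textbf{Step 1}: A code without the rate constraint.

The encoder generates $\bar V^n$ memorylessly and sends $M_0=(U^n,F)$. Here $F$ is a random bin index of $(\bar V^n,K)$, of rate $R_F=H(\bar V|U,Y)+\epsilon$. By Slepian--Wolf coding \cite{EGK}, the decoder recovers $\bar V^n$ with vanishing error probability. By privacy amplification \cite{BBCM}, on average over the binning,
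\[
H(F|U^n,T^n)\ge n\min\{R_F,\ H(\bar V|U,T)+R_0\}-o(n).
\]
The matching upper bound holds for every binning, so by Markov's inequality one binning has both properties. By \eqref{eq:VTY},
\[
R_F-H(\bar V|U,T)-R_0=I(\bar V;T|U)-I(\bar V;Y|U)-R_0+\epsilon\le\delta-I_T+I_Y+2\epsilon .
\]
Therefore
\begin{align*}
\tfrac1nI(X^n;M_0|Z^n)&\le I(X;U|Z)+R_F-\tfrac1nH(F|U^n,T^n)\\
&\le I_T-I_Z+(\delta-I_T+I_Y)^++2\epsilon+o(1),
\end{align*}
which is the bound \eqref{eq:inner} up to the error terms. Also, $I(X^n,W^n;M_0|Y^n,K)\le nR$.

\medskip\noindent\textbf{Step 2}: Reducing the rate.

Use this code $\ell$ times. Let $M$ be the tuple of messages and $\Xi$ the tuple of all encoder inputs, including the keys. In this step, $X,W,Y,Z,K$ denote whole sequences. The strong functional representation lemma \cite{LEG} gives an RV $Q$ independent of $\Xi$ such that $M$ is a function of $(\Xi,Q)$ and, with informations measured in bits,
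\[
I(\Xi;Q|M)\le\log_2(I(\Xi;M)+1)+4 .
\]
Take $Q$ independent of all sources and keys. The right-hand side is $O(\log\ell)$, so
\begin{align*}
H(M|Y,K,Q)&=I(X,W;M,Q|Y,K)\le\ell nR+O(\log\ell),\\
I(X;M|Z,Q)&\le I(X;M|Z)+O(\log\ell).
\end{align*}
Each value of $Q$ defines a deterministic encoder. By Carath\'eodory's theorem, time-sharing among finitely many of them attains the same average conditional entropy, leakage and distortion. Finally, repeat the resulting code and apply Slepian--Wolf binning to its messages, with $(Y,K)$ as SI. This brings the rate arbitrarily close to at most $R$, and it cannot increase the leakage. \qed

\section{Proof of Lemma \ref{lem:series}}\label{app:series}
Fix an even integer $m$ and a number $\beta>0$. They are chosen at the end and depend only on $\eta$. The function $\psi$ takes values in $[0,1]$ and is nondecreasing in both arguments.

\medskip\noindent\textbf{Step 1}: A scale at which further observation of $S$ changes little.

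Let $p=\lceil(m+1)/\beta\rceil$, $t_0=\eta(1+1/\beta)^{-p}$, and $t_i=t_0(1+1/\beta)^i$. The sum $\sum_{l=0}^m\psi(l/m,t_i)$ is nondecreasing in $i$ and lies in $[0,m+1]$. So some $t=t_i$ with $0\leq i<p$ satisfies
\begin{equation}\label{eq:flat}
\psi(l/m,\,t+t/\beta)\le\psi(l/m,\,t)+\beta,\qquad l=0,\dots,m .
\end{equation}

Generate from $Y$ vectors $G_1,\dots,G_m$ that are i.i.d.\ $\mathcal N(0,\mathrm{Id}/m)$ and sum to $Y$. For $\mathcal A\subseteq[m]$, put
\[
G_{\mathcal A}=(G_i)_{i\in\mathcal A},\qquad O_{\mathcal A}=(U,S^{(t)},G_{\mathcal A}),\qquad f_{\mathcal A}=\E[S|O_{\mathcal A}].
\]
The law of $Y$ given $G_{\mathcal A}$ depends only on $\sum_{i\in\mathcal A}G_i$, and this sum is equivalent to $Y^{(|\mathcal A|/m)}$. Hence $\|f_{\mathcal A}\|^2=\psi(|\mathcal A|/m,t)$.

We claim that, for every $\mathcal A$ and every RV $J$,
\begin{equation}\label{eq:cheap}
I(S;J|O_{\mathcal A})\le2nt\quad\Longrightarrow\quad\|\E[S|O_{\mathcal A},J]-f_{\mathcal A}\|^2\le5\beta .
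\end{equation}
Let $S'=\sqrt{t/\beta}\,S+N''$ with fresh standard noise. By \eqref{eq:immse} and \eqref{eq:flat},
\begin{align*}
\frac{nt}{2\beta}\big(1-\|f_{\mathcal A}\|^2-\beta\big)&\le I(S;S'|O_{\mathcal A})
\le2nt+I(S;S'|O_{\mathcal A},J)\\
&\le2nt+\frac{nt}{2\beta}\big(1-\|\E[S|O_{\mathcal A},J]\|^2\big).
\end{align*}
So $\|\E[S|O_{\mathcal A},J]\|^2\le\|f_{\mathcal A}\|^2+5\beta$, and \eqref{eq:cheap} follows by orthogonality.

\medskip\noindent\textbf{Step 2}: Approximate orthogonality.

We show that, for all $\mathcal A,\mathcal B\subseteq[m]$,
\begin{equation}\label{eq:orth}
\big|\langle f_{\mathcal A},f_{\mathcal B}\rangle-\|f_{\mathcal A\cap\mathcal B}\|^2\big|\le\sqrt{5\beta}.
\end{equation}
Write $O=O_{\mathcal A\cap\mathcal B}$. Generate $J$ from $O_{\mathcal A}$ according to the conditional law of $G_{\mathcal B\setminus\mathcal A}$ given $O_{\mathcal A}$. Then
\begin{align*}
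I(S;J|O)&\overset{(a)}\le I(G_{\mathcal A\setminus\mathcal B};J|O)=I(G_{\mathcal A\setminus\mathcal B};G_{\mathcal B\setminus\mathcal A}|O)\\
&\overset{(b)}\le I(G_{[m]};U,S^{(t)})\le I(U;Y)+I(S;S^{(t)})\le2nt,
\end{align*}
where $(a)$ follows from the Markov chain $J\to O_{\mathcal A}\to S$, and $(b)$ follows from the chain rule and the independence of the $G_i$.

The vector $f_{\mathcal B}$ is a function of $(O,G_{\mathcal B\setminus\mathcal A})$. Let $\tilde f$ be the same function evaluated at $(O,J)$. The pairs $(O_{\mathcal A},\tilde f)$ and $(O_{\mathcal A},f_{\mathcal B})$ have the same law, and $\E[S|O_{\mathcal A},J]=f_{\mathcal A}$. Hence
\begin{align*}
\langle f_{\mathcal A},f_{\mathcal B}\rangle&=\langle f_{\mathcal A},\tilde f\rangle=\langle S,\tilde f\rangle=\langle\E[S|O,J],\tilde f\rangle,\\
\|f_{\mathcal A\cap\mathcal B}\|^2&=\langle f_{\mathcal A\cap\mathcal B},f_{\mathcal B}\rangle=\langle f_{\mathcal A\cap\mathcal B},\tilde f\rangle .
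\end{align*}
Since $\|\tilde f\|\le1$, \eqref{eq:orth} follows from Cauchy--Schwarz and from \eqref{eq:cheap} applied to $\mathcal A\cap\mathcal B$.

\medskip\noindent\textbf{Step 3}: Nearly nonnegative coefficients.

Define $\alpha_0,\dots,\alpha_m$ by $\psi(l/m,t)=\sum_k\binom lk\alpha_k$ for $l=0,\dots,m$. Equivalently, $\|f_{\mathcal A}\|^2=\sum_{\mathcal C\subseteq\mathcal A}\alpha_{|\mathcal C|}$. For $k\le m$,
\[
\sum_{\mathcal A,\mathcal B\subseteq[k]}(-1)^{|\mathcal A|+|\mathcal B|}\|f_{\mathcal A\cap\mathcal B}\|^2
=\sum_{\mathcal C\subseteq[k]}\alpha_{|\mathcal C|}\Big(\sum_{\mathcal C\subseteq\mathcal A\subseteq[k]}(-1)^{|\mathcal A|}\Big)^2=\alpha_k .
\]
Thus \eqref{eq:orth} gives
\[
0\le\Big\|\sum_{\mathcal A\subseteq[k]}(-1)^{|\mathcal A|}f_{\mathcal A}\Big\|^2\le\alpha_k+4^k\sqrt{5\beta}.
\]
Put $a_k=\binom mk\alpha_k^+$ for $k\le m$, and $a_k=0$ for $k>m$. Then, for $l=0,\dots,m$,
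\begin{equation}\label{eq:binom}
\bigg|\psi(l/m,t)-\sum_{k=0}^ma_k\frac{\binom lk}{\binom mk}\bigg|\le5^m\sqrt{5\beta}.
\end{equation}
If $5^m\sqrt{5\beta}\le1$, the case $l=m$ gives $\sum_ka_k\le2$.

\medskip\noindent\textbf{Step 4}: Passing to powers.

Comparing sampling with and without replacement gives $0\le(l/m)^k-\binom lk/\binom mk\le k^2/m$. For $l\le m/2$, this difference is therefore at most
\[
\epsilon_m=\max_k\min\{k^2/m,\ 2^{-k}\},
\]
and $\epsilon_m\to0$ as $m\to\infty$. On $[0,\frac12]$, the function $\sum_ka_k\rho^k$ is $2$-Lipschitz and $\psi(\cdot,t)$ is monotone. Together with \eqref{eq:binom}, this gives
\[
\Big|\psi(\rho,t)-\sum_ka_k\rho^k\Big|\le5^m\sqrt{5\beta}+2\epsilon_m+\frac2m,\qquad0\le\rho\le\tfrac12 .
\]
Choose $m$ so that $2\epsilon_m+2/m\le\eta/2$, and then $\beta$ so that $5^m\sqrt{5\beta}\le\eta/2$. These choices, and hence $t_0$, do not depend on $n$ or $U$. \qed
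\end{document}
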